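\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\Box$}

\title{Tight Lower Bounds for Universal Prediction\\ when the Loss Remembers Past Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acting on a Bayes mixture $\xi$ in place of the true environment $\mu$
costs $O(\sqrt{nd})$ extra loss in $n$ steps if $\mu$ has prior weight at
least $e^{-d}$. Hutter asked whether such bounds survive when the loss also
depends on earlier actions. We determine how far they do. Let $\gamma_j$
bound the joint influence on the present loss of all actions that are at
least $j$ steps old. For every such profile $\gamma$, the smallest excess
loss that can be guaranteed is, up to absolute constants,
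\[
 \Phi=\sqrt{nd}\,\Big(1+\sum_{1\le j\le n/d}\gamma_j/\sqrt j\Big).
\]
So the order $\sqrt n$ survives if and only if
$\sum_j\gamma_j/\sqrt j<\infty$, a condition that allows a single action to
do infinite total damage. The Bayes-optimal scheme has worst-case excess of
order $\Phi+\min\{n,\,d\sum_{j\le n}\gamma_j\}$, which can be linear in $n$
while $\Phi$ is polynomially smaller. It attains $\Phi$ once it is made to
ignore consequences more than $n/d$ steps away. The rate $\Phi$ is also the
minimax policy regret against $2^d$ experts on individual sequences.
\end{abstract}

\section{Introduction}

A learner who does not know the distribution $\mu$ of a sequence can use a
weighted mixture $\xi$ of candidates. Hutter \cite{H1,H2} proved that this
is cheap for every finite alphabet and bounded loss. The excess over the
loss $L$ of the informed scheme is at most $H_n+\sqrt{4LH_n+H_n^2}$, where
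$H_n\le\ln(1/w_\mu)$ and $w_\mu$ is the weight of $\mu$. This bound is
tight in general \cite{H3}. It requires each loss to depend on the current
action only. Section 5.5 of \cite{H1} asks whether the scheme and its bounds
extend to losses that depend on all earlier actions, the sequence itself
remaining unaffected by them.

Some restriction is needed, since otherwise the first action could decide
all later losses. We let the influence of old actions fade at an arbitrary
rate $\gamma_j$. Our main concern is the case $\sum_j\gamma_j=\infty$, in
which a learner cannot recover from a mistake at bounded cost. One might
expect the order $\sqrt n$ to be lost at this point. It is lost much later:
for $\gamma_j=j^{-\alpha}$ the critical exponent is $\frac12$, not $1$.

The new results are a lower bound for all schemes and a larger one for the
Bayes-optimal scheme (Section \ref{secLow}), and upper bounds showing that
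both are tight for every profile, horizon and prior weight (Section
\ref{secUp}). Section \ref{secGen} treats individual sequences and removes
the need to know the horizon or the weight.

The closest earlier work concerns individual sequences. Losses with finite
memory were studied by Merhav et al.\ \cite{MOSW}, and the impossibility of
handling unrestricted memory is shown in \cite{ADT}. For finite memory the
order $\sqrt n$ is obtained by switching rarely between experts
\cite{GVW,AHM,AT}. With a fixed number of experts and $s$ switches, that
method has regret $O(\sqrt n+n/s)$ before memory is charged. For
$\gamma_j=j^{-\alpha}$ with $0<\alpha<1$ the charge is
$O(s^\alpha n^{1-\alpha})$, so the method gives $n^{1/(1+\alpha)}$. We show
that the true exponent is $\max\{\frac12,1-\alpha\}$, which is smaller for
every such $\alpha$. Kumar, Dean and Kleinberg \cite{KDK} obtain upper and
lower bounds of order $\sqrt n$ for convex losses with unbounded memory.
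They assume a finite memory capacity, which on a bounded decision set forces
$\gamma_j=O(1/j)$. Bhatia and Sridharan \cite{BS} give general bounds for
learning with dynamics in terms of a complexity and a stability term. Our
threshold has the same form as the Maxwell--Woodroofe condition in the
central limit theory of stationary processes \cite{MW,PU}; Section
\ref{ssBound} explains the relation.

\section{Setup}

\subsection{Environments and Their Mixture}
We follow \cite{H1}. Symbols $x_k$ come from a finite alphabet $\A$, and we
write $x_{i:k}=x_i\dots x_k$ and $x_{<k}=x_{1:k-1}$. An environment is a
probability distribution on sequences. A countable class $M$ of environments
with positive weights $w_\nu$ of sum $1$ has the mixture
$\xi=\sum_\nu w_\nu\nu$. Since $\xi\ge w_\mu\mu$, each $\mu\in M$ satisfies
\[
 H_n:=\E_\mu\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\le\ln\frac1{w_\mu}.
\]
For any function $F$ of $x_{1:n}$, Jensen's inequality applied to
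$F-\ln(\mu/\xi)$ gives the familiar change of measure inequality
\begin{equation}\label{DV}
 \E_\mu F\le H_n+\ln\E_\xi e^F .
\end{equation}

\subsection{Losses with Fading Memory}
In step $k$ the learner chooses an action $y_k$ from a finite set $\Y$, sees
$x_k$, and suffers the loss $l_k(x_{1:k},y_{1:k})\in[0,1]$. The functions
$l_k$ are known. A \emph{profile} is a sequence
$1=\gamma_0\ge\gamma_1\ge\dots\ge0$. The loss \emph{has profile} $\gamma$
if, for all $j\le k$,
\begin{equation}\label{profile}
 |l_k(x_{1:k},y_{1:k})-l_k(x_{1:k},y'_{1:k})|\le\gamma_j
 \quad\text{whenever}\quad y_{k-j+1:k}=y'_{k-j+1:k}.
\end{equation}
The dependence on the symbols is unrestricted. The losses of \cite{H1} are
those with $\gamma_1=0$.

\subsection{Schemes and Excess Loss}
A deterministic scheme $\Lambda$ chooses $y_k$ as a function of $x_{<k}$. A
randomized scheme draws a deterministic one independently of the sequence.
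Let $L_n^\rho(\Lambda)$ be the $\rho$-expected total loss of the first $n$
steps. An action may now be cheap at first and expensive later, so the
greedy rule is no longer appropriate. For a given horizon $n$ we let
$\Lambda_\rho$ be any deterministic scheme minimizing $L_n^\rho$. For
$\gamma_1=0$ this is the scheme of \cite{H1}. We call $\Lambda_\xi$ the
\emph{Bayes scheme} and study the excess loss
\[
 R_n^\mu(\Lambda):=L_n^\mu(\Lambda)-L_n^\mu(\Lambda_\mu).
\]

\subsection{The Rate Function}
For real $t\ge0$ and integers $n,d\ge1$ put
\[
 D(t):=\sum_{1\le j\le t}\gamma_j,\qquad
 G(t):=1+\sum_{1\le j\le t}\frac{\gamma_j}{\sqrt j},\qquad
 \Phi(n,d):=\sqrt{nd}\;G(n/d).
\]
Unless stated otherwise, $1\le d\le n$, $T:=\lfloor n/d\rfloor$ and
$\Phi:=\Phi(n,d)$. We have $dT\le n\le2dT$ and
$T\gamma_T\le D(T)\le\sqrt T\,G(T)$. Since $\gamma$ is nonincreasing, also
$D(n)\le2dD(T)$. Hence
\begin{equation}\label{facts}
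 \frac{\Phi}{\sqrt2}\le d\sqrt T\,G(T)\le\Phi,\qquad d\le\Phi,\qquad
 n\gamma_T\le2\Phi,\qquad D(n)\le2\Phi .
\end{equation}
From $G(n)\le G(T)+2\sqrt n\,\gamma_T$ we further get
\begin{equation}\label{mono}
 \Phi(n,1)\le5\,\Phi(n,d).
\end{equation}

\section{Lower Bounds}\label{secLow}

\subsection{Lower Bound for All Schemes}
If $D(\infty)=\infty$, no bound in terms of $H_n$ and the informed loss
alone is possible. Take the sequences $0^\infty$ and $1^\infty$ with equal
weights, and let $l_k=\gamma_{k-1}$ if $y_1\ne x_1$ and $l_k=0$ otherwise.
The informed loss is zero, while every scheme loses at least
$\frac12D(n-1)$ on one of the two sequences. We therefore ask for the best
bound in terms of $n$.

\begin{theorem}[Lower bound for all schemes]\label{thLow}
Let $\gamma$ be any profile, and let $|\A|=|\Y|=2$.
\begin{itemize}
\item[(i)] For $1\le d\le n$ there are a loss with profile $\gamma$ and a
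class $M$ of $2^d$ environments such that every scheme $\Lambda$, randomized
or not, has
\[
 \max_{\mu\in M}R_n^\mu(\Lambda)\ge\Phi(n,d)/300 .
\]
\item[(ii)] If $\sum_{j\ge1}\gamma_j/\sqrt j=\infty$, there are a loss with
profile $\gamma$ and a class $M$ of two environments, neither depending on
$n$, such that
\[
 \limsup_{n\to\infty}\;n^{-1/2}\inf_\Lambda\max_{\mu\in M}R_n^\mu(\Lambda)=\infty .
\]
\end{itemize}
\end{theorem}

With uniform weights, all environments in (i) have $\ln(1/w_\mu)\le d$. In
the example, each action is a forecast of the majority among the next $j+1$
symbols, for many $j$ at once. A single $j$ multiplies the excess by about
$\sqrt j$, as a delay of $j$ steps does \cite{WO}. All these forecasts
depend on the same unknown bias, so their costs add up.

\subsection{Proof of Theorem \ref{thLow}}
Let $\A=\Y=\{-1,1\}$. We first describe one block of length $T$, with steps
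numbered $1,\dots,T$. Its symbols are independent with mean
$\theta\varepsilon$, where $\theta=\pm1$, $\varepsilon>0$ and
$T\varepsilon^2\le\frac14$. Put $J=\lfloor T/2\rfloor$,
$c_j=\gamma_j-\gamma_{j+1}$ for $0\le j<J$, and $c_J=\gamma_J$. With
$\sgn0=0$, define
\[
 l_k=\sum_{j=0}^{\min\{J,k-1\}}c_j\,
 \frac{1-y_{k-j}\sgn(x_{k-j}+\dots+x_k)}2 .
\]
Since $\sum_{i=j}^Jc_i=\gamma_j$ for $j\le J$, this loss lies in $[0,1]$ and
has profile $\gamma$.

Let $X$ be the sum of $t\le T$ symbols, and let $q_t$ be the mean of
$\sgn X$ for $\theta=1$. Write $\E_0$ for expectation under fair signs. We
have $1+\varepsilon x=\sqrt{1-\varepsilon^2}\,e^{\beta x}$ for $x=\pm1$,
where $\beta=\operatorname{artanh}\varepsilon\ge\varepsilon$. Moreover
$(1-\varepsilon^2)^t\ge\frac34$, and H\"older's inequality gives
$\E_0|X|\ge(\E_0X^2)^{3/2}(\E_0X^4)^{-1/2}\ge\sqrt{t/3}$. Therefore
\[
 q_t=(1-\varepsilon^2)^{t/2}\,\E_0\sinh(\beta|X|)\ge\tfrac12\varepsilon\sqrt t .
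\]

For fixed $\theta$, the action $y_s$ is independent of $x_s,x_{s+1},\dots$.
The term with index $j$ that contains $y_s$ thus has mean
$\frac12c_j(1-\theta q_{j+1}\E y_s)$. So it is optimal to play $\theta$
throughout, and the excess is a sum of nonnegative costs of the individual
actions. For $s\le T-J$, the choice $y_s\neq\theta$ costs
\[
 \sum_{j=0}^Jc_jq_{j+1}
 \ge\frac\varepsilon2\sum_{j=0}^J\gamma_j\big(\sqrt{j+1}-\sqrt j\big)
 \ge\frac\varepsilon6\,G(J)\ge\frac{\varepsilon}{12}\,G(T).
\]
The first step uses summation by parts. The last holds because the $T+1$
terms of $G(T)$ are nonincreasing and $T+1\le2(J+1)$.

Now draw $\theta$ uniformly. The two laws of the block have affinity
$\sum_x\sqrt{P_+(x)P_-(x)}=(1-\varepsilon^2)^{T/2}\ge\sqrt{3/4}$. Their
total variation distance is therefore at most $\sqrt{1-3/4}=\frac12$. So
every action differs from $\theta$ with probability at least $\frac14$. As
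$T-J\ge T/2$, the mean excess in the block is at least
\begin{equation}\label{block}
 \varepsilon\,T\,G(T)/96 .
\end{equation}

For (i) we use Assouad's device of independent signs. Concatenate $d$ blocks
with $\varepsilon=1/(2\sqrt T)$, each with its own sign. Any remaining steps
have a fixed symbol and zero loss. Under uniform signs, the other blocks
carry no information about the sign of a given block. By (\ref{block}) and
(\ref{facts}), the excess averaged over the $2^d$ environments is at least
$d\sqrt T\,G(T)/192\ge\Phi/300$.

For (ii) choose lengths $T_1,T_2,\dots$ with $T_{i+1}\ge2T_i$ and
$G(T_i)\ge4^i$. Concatenate blocks of these lengths with
$\varepsilon_i=2^{-i-1}/\sqrt{T_i}$ and one common sign. Since
$\sum_iT_i\varepsilon_i^2\le\frac14$, the affinity bound holds for every
prefix of the sequence, so (\ref{block}) holds in each block. At the horizon
$n=T_1+\dots+T_i\le2T_i$ the mean excess is at least
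$2^i\sqrt{T_i}/192\ge2^i\sqrt n/300$. \qed

\subsection{Lower Bound for the Bayes Scheme}
Without memory, $\Lambda_\xi$ has the best possible order of excess loss.
With long memory it has a further cost.

\begin{theorem}[Lower bound for the Bayes scheme]\label{thBayes}
For every profile $\gamma$ and $1\le d\le n$ there are a loss with profile
$\gamma$ and a weighted class $M$, with $|\A|=|\Y|=2$ and all weights at
least $e^{-d}$, such that every Bayes scheme has
\[
 \max_{\mu\in M}R_n^\mu(\Lambda_\xi)\ge
 10^{-4}\big(\Phi(n,d)+\min\{n,\,dD(n)\}\big).
\]
\end{theorem}

The example is a version of the classical rent-or-buy problem. A remedy for
a nuisance has a long aftereffect, which is paid only once if the remedy is
used without interruption. The Bayes scheme always expects the nuisance to
end soon, and so keeps declining the remedy.

\subsection{Proof of Theorem \ref{thBayes}}
Let $\A=\Y=\{0,1\}$ and
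\[
 l_k=\tfrac34\,x_k(1-y_k)+\tfrac14\max_{s\le k}\,y_s\gamma_{k-s}.
\]
This loss lies in $[0,1]$ and has profile $\gamma$. Put
$m=\lfloor\min\{D(n)/12,\;n/(2d)\}\rfloor$ and suppose that $m\ge1$. For
$1\le i\le d$ let $\mu_i$ be concentrated on $1^{im}0^\infty$. Give it the
weight $2^{-i}$ if $i<d$ and $2^{1-d}$ if $i=d$. Under $\xi$, each group of
$m$ ones is followed by another with probability at most $\frac12$. So after
any history of positive probability, the expected number of further ones is
at most $2m$.

Suppose that after such a history $\Lambda_\xi$ plays its first $1$, in a
step $s\le n/2$. Its loss from then on is at least
$\frac14(1+D(n-s))>D(n)/8$. Playing $0$ to the end would cost at most
$\frac32m\le D(n)/8$ in expectation, which contradicts optimality. Hence
$\Lambda_\xi$ plays $0$ up to step $n/2$, and it loses at least $\frac34dm$
under $\mu_d$. Playing $1$ in exactly the first $dm$ steps loses at most
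$\frac14dm+\frac14D(n)$ under $\mu_d$. Thus
\[
 R_n^{\mu_d}(\Lambda_\xi)\ge\tfrac12dm-\tfrac14D(n).
\]

Let $R=\max\{\frac12dm-\frac14D(n),\,\Phi/300\}$. Either this example or
that of Theorem \ref{thLow}(i) gives an excess of at least $R$; for $m=0$ it
is the latter. By the choice of $m$ and (\ref{facts}),
\[
 \min\{n,dD(n)\}\le12dm+12d\le24R+6D(n)+12d\le24R+24\Phi .
\]
Adding $\Phi$ and using $\Phi\le300R$ completes the proof. \qed

\section{Matching Upper Bounds}\label{secUp}

\subsection{Loss Bounds}\label{ssBound}
Fix an action $y^\circ$. The \emph{truncated loss} $\tilde l_k$ is $l_k$
evaluated with all actions except the last $T$ replaced by $y^\circ$. The
\emph{forgetful scheme} $\Lambda_\xi^T$ is the Bayes scheme for $\tilde l$.
Its definition does not involve $\gamma$.

\begin{theorem}[Loss bounds]\label{thUp}
Let $\A$ and $\Y$ be finite and let the loss have profile $\gamma$. Let
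$\mu$ and $\xi$ be any distributions with $H_n\le d$, where $1\le d\le n$,
and let $T=\lfloor n/d\rfloor$. Then
\[
 \text{(i)}\quad R_n^\mu(\Lambda_\xi)\le500\big(\Phi(n,d)+\min\{n,\,dD(n)\}\big),
\]
\[
 \text{(ii)}\quad R_n^\mu(\Lambda_\xi^T)\le500\,\Phi(n,d).
\]
Both bounds remain true if $\Lambda_\mu$ is replaced by any other scheme and
the losses are summed only up to a step $k\le n$.
\end{theorem}

Theorems \ref{thLow}(i) and \ref{thBayes} are therefore tight up to absolute
constants. For fixed $d$, an excess of $O(\sqrt n)$ can be guaranteed
exactly when $\sum_j\gamma_j/\sqrt j<\infty$, and then $\Lambda_\xi$ itself
guarantees it. For $\gamma_j=j^{-\alpha}$ the worst-case orders are as
follows, with constants depending on $\alpha$.
\[
\begin{array}{c|c|c}
 &\text{best scheme}&\text{Bayes scheme}\\ \hline
 \alpha>1&\sqrt{nd}&\sqrt{nd}\\
 \alpha=1&\sqrt{nd}&\sqrt{nd}+\min\{n,\,d\ln2n\}\\
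 \frac12<\alpha<1&\sqrt{nd}&\sqrt{nd}+\min\{n,\,dn^{1-\alpha}\}\\
 \alpha=\frac12&\sqrt{nd}\,\ln(2n/d)&\sqrt{nd}\,\ln(2n/d)+\min\{n,\,d\sqrt n\}\\
 0<\alpha<\frac12&d^\alpha n^{1-\alpha}&\min\{n,\,dn^{1-\alpha}\}
\end{array}
\]
Among profiles with $\gamma_j\to0$, the Bayes scheme has the optimal order
for all $n$ and $d$ if and only if $D(\infty)<\infty$. In that case
$dD(n)\le D(\infty)\Phi$. Otherwise take $d=\lceil n/D(n)\rceil$. Then
$n/d\to\infty$ and so $\Phi=o(n)$, whereas the bound of Theorem
\ref{thBayes} is linear in $n$.

The condition $G(\infty)<\infty$ is equivalent to
$\sum_tt^{-3/2}D(t)<\infty$. This would be the Maxwell--Woodroofe condition
\cite{MW} if $D(t)$ were the $L^2$ norm of the conditional mean of $t$
consecutive terms of a stationary process. The maximal inequality of
Peligrad and Utev \cite{PU} for such processes suggested the form of
(\ref{maximal}) below. It does not apply here, because optimality of
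$\Lambda_\xi$ gives only a one-sided bound on average gains, and nothing is
stationary. Our argument runs over the heights of fluctuations instead of
their durations. It shows that if $\Lambda_\xi$ often fell far behind
another scheme, then following the trend of their loss difference would beat
$\Lambda_\xi$ under $\xi$.

\subsection{Switching Between Two Schemes}\label{ssSwitch}
Let $y$ be the actions of $\Lambda_\xi$ and $y'$ those of any deterministic
scheme $\Lambda'$. Both are functions of the symbols alone. Put
\[
 S_k:=\sum_{i=1}^k\big(l_i(x_{1:i},y_{1:i})-l_i(x_{1:i},y'_{1:i})\big).
\]
Fix $t<n$ and a history $x_{1:t}$ of positive $\xi$-probability. In Sections
\ref{ssSwitch}--\ref{ssMax}, $\E$ denotes $\xi$-expectation given this
history. Let $T'=\min\{T,n-t\}$ and $Z_k=S_{t+k}-S_t$ for $0\le k\le T'$.
The increments of $Z$ lie in $[-1,1]$.

Let $\sigma_1,\dots,\sigma_{T'}\in\{0,1\}$, where $\sigma_k$ is a function
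of $x_{<t+k}$. Suppose that $\sigma$ has at most $N$ runs of ones, where $N$
may be random. Consider the scheme that plays $y'_{t+k}$ if the fixed
history has occurred and $\sigma_k=1$, and that plays the action of $y$ in
all other cases.

Until its first switch this scheme has the losses of $\Lambda_\xi$. In the
$j$th step of any later run, its loss is within $\gamma_j$ of the loss of
the scheme it is copying, by (\ref{profile}). A run of length $s$ thus adds
at most $D(s)\le D(B)+s\gamma_B$, for every integer $B\ge1$. At most $2N$
runs, of total length at most $T$, lie between the first switch and the
final return to $y$. The final return adds at most $D(n)$. Since the new
scheme cannot beat $\Lambda_\xi$ under $\xi$,
\begin{equation}\label{switch}
 \E\sum_{k=1}^{T'}\sigma_k(Z_k-Z_{k-1})\le2D(B)\,\E N+T\gamma_B+D(n).
\end{equation}

\subsection{Following a Trend}
For an integer $a\ge0$ let
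\[
 U(a):=\max\sum_i\big(Z_{v_i}-Z_{u_i}-a\big),
\]
the maximum being over all families $0\le u_1<v_1\le u_2<v_2\le\dots\le T'$,
including the empty one. Then $0\le U(a)\le T$ and
\begin{equation}\label{maxU}
 \max_kZ_k\le a+U(a).
\end{equation}
This is the upward truncated variation of $Z$. Its description by the lazy
path $P$ below is known (see \cite{Lo}), and the switching rule is
Alexander's filter rule \cite{Al}. We prove the facts that we need.

Fix $a\ge1$. Put $P_0=0$ and let $P_k$ be the point of $[Z_k-a,Z_k]$ nearest
to $P_{k-1}$. Each move of $P$ has size at most $1$. After an upward move
$Z_k=P_k+a$, and after a downward move $Z_k=P_k$. An \emph{ascent} is a
maximal group of upward moves with no downward move between them. Let $N$ be
the number of ascents and $W$ their total height. Set $\sigma_k=1$ if $P$
has moved by time $k-1$ and its latest move up to then was upward, and
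$\sigma_k=0$ otherwise. Then $\sigma$ has at most $N$ runs of ones. We claim
that
\begin{equation}\label{path}
 U(a)\le W,\qquad U(a-1)\ge W+N,\qquad
 \sum_k\sigma_k(Z_k-Z_{k-1})\ge W-(a+2)N .
\end{equation}

The first inequality follows from $Z_v-Z_u-a\le P_v-P_u$.

For the second, take an ascent of height $\omega$. Let $u$ be the time of
the last downward move before it, or $0$ if there is none, and let $v$ be
the time of its last upward move. Then $Z_v-Z_u=\omega+a$. These intervals
do not overlap, and each contributes $\omega+1$ to a sum admitted in
$U(a-1)$.

For the third, let $u$ be the time of the first move of the ascent, and let
$v$ be the time of the next downward move, or $T'$ if there is none. The
ones of $\sigma$ fill exactly these intervals $(u,v]$. On each of them
$Z_v-Z_u\ge P_v-P_u-a\ge\omega-2-a$, because one upward move is missed and
at most one downward move is included. This proves (\ref{path}).

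By (\ref{path}), $N\le U(a-1)-U(a)$. Put
\[
 f(a):=\E\,U(a)-D(n),\qquad c:=2D(B)+3 .
\]
Inserting (\ref{path}) into (\ref{switch}) gives
$f(a)\le(a-1+c)\big(f(a-1)-f(a)\big)+T\gamma_B$, that is,
\begin{equation}\label{step}
 (a+c)f(a)\le(a-1+c)f(a-1)+T\gamma_B\qquad\text{for all }a,B\ge1 .
\end{equation}

\subsection{A Maximal Inequality}\label{ssMax}
For fixed $B$, summing (\ref{step}) over the arguments $a+1,\dots,2a$ gives
$(2a+c)f(2a)\le(a+c)f(a)+aT\gamma_B$. So $Q(a):=a\max\{f(a),0\}$ satisfies
\begin{equation}\label{double}
 Q(2a)\le\Big(1+\frac{2D(B)+3}a\Big)Q(a)+aT\gamma_B .
\end{equation}
Write $G=G(T)$. We apply (\ref{double}) with $a=a_02^r$ and $B=4^r$ for
$r=0,\dots,r^*$, where $a_0=\lceil6G\rceil\le7G$ and
$r^*=\lfloor\log_4T\rfloor$. Two sums have to be bounded. Since
$\sum_{r:\,4^r\ge j}2^{-r}\le2/\sqrt j$,
\[
 \sum_{r=0}^{r^*}\frac{2D(4^r)+3}{2^r}\le4(G-1)+6\le a_0 .
\]
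The factors in (\ref{double}) therefore have product at most $e$. For
$r\ge1$, the terms of $G$ with $4^{r-1}<j\le4^r$ add up to at least
$\frac342^r\gamma_{4^r}$, and the term with $j=1$ is $\gamma_1$. Hence
\[
 \sum_{r=0}^{r^*}2^r\gamma_{4^r}\le\tfrac43(G-1).
\]
Starting from $Q(a_0)\le a_0T$, we obtain at $a^*=a_02^{r^*+1}$ that
\[
 Q(a^*)\le e\,a_0T\big(1+\tfrac43(G-1)\big)\le4a_0TG .
\]
As $\sqrt T\le2^{r^*+1}\le2\sqrt T$, we have $f(a^*)\le4\sqrt T\,G$ and
$a^*\le14\sqrt T\,G$. Now (\ref{maxU}) yields
\begin{equation}\label{maximal}
 \E\max_{0\le k\le T'}Z_k\le b:=18\sqrt T\,G(T)+D(n).
\end{equation}

\subsection{Proof of Theorem \ref{thUp}}
Let $X_t:=\max\{S_k-S_t:\,t\le k\le\min\{t+T,n\}\}\ge0$. We claim that
\[
 \xi(X_t\ge5bi\mid x_{1:t})\le4^{-i}
\]
for all integers $i\ge0$ and all histories of positive probability. This is
trivial for $i=0$. If $X_t\ge5b(i+1)$, there is a first time $\tau$ in the
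window with $S_\tau-S_t\ge4b$. By (\ref{maximal}) and Markov's inequality,
such a time exists with conditional probability at most $\frac14$. As
$S_\tau-S_t\le4b+1\le5b$, we must also have $X_\tau\ge5bi$. Conditioning on
$x_{1:\tau}$ proves the claim by induction, as in the usual proof of the
John--Nirenberg inequality. It follows that
\[
 \E_\xi\big[2^{X_t/(5b)}\mid x_{1:t}\big]\le2+\sum_{i\ge1}2^i4^{-i}=3 .
\]
Now $S^*:=\max_{0\le k\le n}S_k$ is at most $X_0+X_T+X_{2T}+\cdots$, a sum
of $\lceil n/T\rceil\le2d$ terms. Conditioning on one window after another
gives
\begin{equation}\label{mgf}
 \E_\xi\,2^{S^*/(5b)}\le9^d .
\end{equation}
By (\ref{DV}),
\begin{equation}\label{final}
 \E_\mu S^*\le\frac{5b}{\ln2}\,(H_n+d\ln9)\le24\,bd .
\end{equation}
By (\ref{facts}), $bd\le18\Phi+dD(n)$. Together with $S^*\le n$ this proves
(i), for every $\Lambda'$ and every $k\le n$.

The truncated loss has the profile obtained from $\gamma$ by putting
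$\gamma_j=0$ for $j\ge T$. For this loss (\ref{maximal})--(\ref{final})
therefore hold with $b=19\sqrt T\,G(T)$, and $24bd\le456\Phi$. Also
$|\tilde l_k-l_k|\le\gamma_T$. Returning to the true loss thus changes $S^*$
by at most $2n\gamma_T\le4\Phi$, which proves (ii). \qed

\section{Generalizations}\label{secGen}

\subsection{Individual Sequences}
Inequality (\ref{mgf}) holds for every distribution $\xi$. Minimax duality,
used as in \cite{AABR,BS}, turns it into a result without probabilistic
assumptions. Let $\ell_k(\Lambda,x)$ be the total loss of $\Lambda$ in the
first $k$ steps on the string $x$.

\begin{theorem}[Policy regret]\label{thInd}
Let the loss have profile $\gamma$, and let $\Lambda_1,\dots,\Lambda_m$ be
deterministic schemes with $\ln m\le d\le n$. There is a randomized scheme
$\Lambda$ such that, for every $x\in\A^n$,
\[
 \E\max_{k\le n}\max_{i\le m}\big(\ell_k(\Lambda,x)-\ell_k(\Lambda_i,x)\big)
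 \le500\,\Phi(n,d).
\]
For some loss with profile $\gamma$ and some $m=2^d$ schemes, every
$\Lambda$ has expected regret at least $\Phi(n,d)/300$ at step $n$ on some
string.
\end{theorem}

The symbol $x_k$ may encode the discretized loss table of step $k$. So this
covers the model of \cite{MOSW,AHM}, with an oblivious adversary and
counterfactual feedback.

\medskip\noindent\emph{Proof.}
Let $\xi$ be any distribution on $\A^n$. Let $S^*_i$ be the quantity $S^*$
for $\Lambda_\xi^T$ against $\Lambda_i$ under the truncated loss, and let
$b=19\sqrt T\,G(T)$. By (\ref{mgf}), $\E_\xi\max_i2^{S_i^*/(5b)}\le m9^d$.
Jensen's inequality gives $\E_\xi\max_iS_i^*\le24bd\le456\Phi$, and
returning to the true loss adds at most $4\Phi$. So in the finite game
between deterministic schemes and strings, every mixture of strings has a
reply with expected payoff at most $500\Phi$. Von Neumann's minimax theorem
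provides $\Lambda$. For the lower bound, take the $2^d$ informed schemes of
Theorem \ref{thLow}(i). \qed

\subsection{Unknown Horizon and Weight}
The forgetful scheme depends on $n$ and $d$, whereas the bounds of \cite{H1}
hold for all $n$ and $\mu$ at once. Randomization restores this property.
Here we allow $d>n$, in which case $\Phi(n,d)\ge n$.

\begin{theorem}[One scheme for all $n$ and $\mu$]\label{thAll}
There is an absolute constant $C$ such that, for every loss with profile
$\gamma$ and every weighted class $M$, one randomized scheme $\Lambda$
satisfies
\[
 R_n^\mu(\Lambda)\le C\,\Phi(n,d)
\]
for all $n$, all $\mu\in M$ and all integers $d\ge\max\{1,\ln(1/w_\mu)\}$.
\end{theorem}

\noindent\emph{Proof.}
First fix $n$ and an arbitrary distribution $\xi$. For $i\ge0$ let $d_i$ be
the largest $d\le n$ with $\Phi(n,d)\le2^i\Phi(n,1)$, and choose $I$ with
$d_I=n$. Let $\Lambda_i$ be the forgetful scheme for $d_i$. Put
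$\Lambda^*_I=\Lambda_I$. For $i<I$, define $\Lambda_i^*$ by drawing a
deterministic realization of $\Lambda^*_{i+1}$ and combining it with
$\Lambda_i$ by Theorem \ref{thInd} with $d=1$. On every string and up to
every step, the expected loss of $\Lambda^*_0$ exceeds that of $\Lambda_i$
by at most $500(i+1)\Phi(n,1)$.

Suppose that $H_n\le d\le n$, and take the least $i$ with $d\le d_i$. Then
$2^i\Phi(n,1)\le5\Phi(n,d)$. For $i=0$ this is (\ref{mono}), and for $i>0$
it follows from $d>d_{i-1}$. By Theorem \ref{thUp}(ii), the $\mu$-expected
excess of $\Lambda_0^*$ over any scheme, up to any step $k\le n$, is at most
\begin{equation}\label{adapt}
 500\,(i+1+2^i)\,\Phi(n,1)\le5000\,\Phi(n,d).
\end{equation}
For $d>n$ the bound $5000\,\Phi(n,d)$ holds trivially.

Now let $\xi$ be the mixture of $M$, and let $\mu$ and $d$ be as in the
theorem. Divide time into phases, where phase $r\ge0$ starts at step $2^r$
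and has length $2^r$. In each phase use the scheme just constructed, for
$\xi$ conditioned on the past and for the loss in which all actions of
earlier phases are replaced by $y^\circ$. This loss has profile $\gamma$.
The replacement changes the loss of any scheme during the phase by at most
$D(2^r)\le2\Phi(2^r,d)$.

Let $h$ be the relative entropy between $\mu$ and $\xi$ on the phase, given
the past. The chain rule gives $\E_\mu h\le\ln(1/w_\mu)\le d$. Apply
(\ref{adapt}) with $d'=\max\{d,\lceil h\rceil\}\le d+h$. Since
$\Phi(2^r,d')\le(d'/d)\,\Phi(2^r,d)$, the phase, or any initial part of it,
contributes at most $(10^4+4)\,\Phi(2^r,d)$ to the expected excess. Only
phases with $2^r\le n$ matter for $R_n^\mu$, and for them
$\Phi(2^r,d)\le\sqrt{2^r/n}\;\Phi(n,d)$. Summing this geometric series
proves the theorem. \qed

\subsection{Remaining Questions}
We have not optimized the constants. The schemes of Theorems \ref{thInd} and
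\ref{thAll} are solutions of very large finite games, and we do not have an
efficient algorithm with the same rate. We also do not know whether Theorem
\ref{thAll} holds for a deterministic scheme.

\section{Summary}
For losses with fading memory of past actions, the best excess loss that can
be guaranteed has order $\sqrt{nd}\,G(n/d)$, both for mixtures of
environments and for experts on individual sequences. The order $\sqrt n$ of
the memoryless theory persists exactly as long as $\sum_j\gamma_j/\sqrt j$
converges. Beyond that point, two environments suffice to rule it out for
every scheme. The Bayes scheme pays a further $\min\{n,dD(n)\}$ in the worst
case, and truncating the memory of its loss at $n/d$ steps removes this
term.

\end{document}
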